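# Conservative Bandits with Minimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must keep its cumulative mean reward above a fraction $1-\alpha$ of that of a default arm, at all times and with probability $1-\delta$. The optimal regret under this constraint has been known only in the worst case, and only up to logarithmic factors. We determine its exact instance-dependent constant, for Gaussian rewards and for arbitrary rewards in $[0,1]$. The constant is the value of a linear program involving a *riskiness* index for each arm. We also prove an impossibility result: limiting suboptimal arms to their Lai–Robbins number of pulls can multiply the regret by an arbitrarily large factor. Our algorithm, Ladder, visits the arms in increasing order of riskiness and attains the constant. With $K$ alternative arms, horizon $T$ and default mean $\mu_0$, its worst-case regret is $O(\sqrt{KT}+(K+\log(1/\delta))/(\alpha\mu_0))$, and we prove a matching lower bound for Gaussian rewards.

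## 1. Introduction

An experimenter often has a working option already and cannot afford to fall far behind it while learning. A hospital has a standard treatment, and a website has its current design. Wu et al. (2016) formalized this as the *conservative bandit* problem: minimize regret while guaranteeing, with probability $1-\delta$, that the cumulative mean reward never drops below $1-\alpha$ times that of a default arm.

Two questions about this model have remained unresolved. First, there is no counterpart of the theorem of Lai and Robbins (1985), so the price of the constraint on a given instance is unknown. Second, the worst-case price is only known to lie between $K/(\alpha\mu_0)$ and roughly $K\log(K/\delta)/(\alpha\mu_0)$.

We answer both using an idea that J. Yang, Tan and Jin (2026) developed for best arm identification. They measure the cost of a fixed-confidence certificate in regret rather than in samples. A leading arm can then be chosen cheaply at a low confidence level. Since the best arm costs nothing, it can be sampled far more than logarithmically often, and each other arm is tested against an essentially known number.

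A conservative agent faces a hidden certification problem of this kind. The constraint concerns unknown means, so the agent must hold evidence at level $\delta$ that it is satisfied. The new difficulty is that this evidence is needed in every round. Even the best arm is unavailable until enough certified reward has been collected, and the order of the pulls matters.

**Main contributions.**

(i) In Section 3, we prove an instance-dependent lower bound $\mathrm C^*(\boldsymbol\nu)\log T$ and a worst-case lower bound. We also show that optimal algorithms must sometimes pull a suboptimal arm far more often than is needed to rule it out.

(ii) In Sections 4 and 5, we give one algorithm that attains the first bound exactly and the second up to a universal constant.

(iii) In Section 6, we compare these results with related problems. For Gaussian or Bernoulli arms, the asymptotic price of the constraint depends only on the default arm and the best arm.

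**Related work.** Wu et al. (2016) proposed Conservative UCB, which plays the default arm whenever the optimistic arm is not provably safe. With probability $1-\delta$ its regret is $O(\sqrt{KTL_0}+KL_0/(\alpha\mu_0))$, where $L_0$ is of order $\log(K\log T/\delta)$. They also gave a gap-dependent upper bound, and a worst-case lower bound of order $\sqrt{KT}+K/(\alpha\mu_0)$. Y. Yang et al. (2022) refined the dependence on the default arm's gap, again up to logarithms. Unbalanced MOSS (Lattimore, 2015) avoids the logarithms, but does not satisfy the constraint uniformly in time or with high probability.

Garcelon et al. (2020) checked the constraint with a martingale bound. They also argued informally that a suboptimal arm of zero variance can help. Theorem 5 shows that this benefit can be unbounded, and Theorems 3 and 8 quantify it exactly. Other work treats linear and dueling feedback (Kazerouni et al., 2017; Deb et al., 2026), or constrains the *realized* rewards (Du et al., 2021; Riou et al., 2022; Nouli et al., 2026). Realized rewards are observed and need no certificate.

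## 2. Problem Setup and Preliminaries

**Conservative bandits.** The arms are $0,1,\dots,K$. Arm $0$ is the default. Its distribution is fixed and its mean $\mu_0\in(0,1)$ is known. Arm $j\ge1$ has an unknown distribution $\nu_j\in\mathcal D$ with mean $\mu_j$. The known model $\mathcal D$ is one of the following:

- $\mathcal B$, the set of all distributions on $[0,1]$;
- $\mathcal G$, the set of unit-variance Gaussians with mean in $[0,1]$.

In round $t\le T$ the agent pulls arm $A_t$ and observes an independent reward from it. The filtration $(\mathcal F_t)$ includes the agent's randomization at time $0$, so $A_t$ is $\mathcal F_{t-1}$-measurable.

Let $\star\in\{0,\dots,K\}$ be an optimal arm, let $\Delta_j=\mu_\star-\mu_j$, and let $N_j(t)$ count the pulls of arm $j$ up to time $t$. The regret is $\mathrm{Reg}(T)=\sum_j\Delta_j\mathbb E[N_j(T)]$. Given $\alpha\in(0,1)$, define
$$a=\alpha\mu_0,\qquad c=(1-\alpha)\mu_0,\qquad \theta_j=\mu_j-c,\qquad Z_t=\sum_{s\le t}\theta_{A_s}.$$
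We call $\theta_j$ the *margin* of arm $j$ and $Z_t$ the *budget*. Note that $\theta_0=a$ and $\theta_j\ge-c$.

**Definition 1.** An algorithm, which may depend on $T$ and $\delta$, is *$\delta$-safe* if $\mathbb P_{\boldsymbol\nu}(\exists t\le T:Z_t<0)\le\delta$ for all $\boldsymbol\nu\in\mathcal D^K$. It is *consistent* if $\mathrm{Reg}(T)=o(T^p)$ for all $\boldsymbol\nu\in\mathcal D^K$ and all $p>0$.

In asymptotic statements, $T\to\infty$ and $\delta=\delta_T$ satisfies
$$\frac{\log(1/\delta_T)}{\log T}\to\rho\in[0,\infty).$$
The usual choice $\delta=1/T$ gives $\rho=1$. Let $\mathcal M$ be the set of instances with a unique optimal arm and $\mu_\star<1$.

**Certified margin and riskiness.** Write $\mu(\nu)$ for the mean of $\nu$.

**Definition 2.** The *certified margin* of $\nu\in\mathcal D$ at *level* $w>0$ and the *riskiness* of $\nu$ are
$$s(\nu,w)=\inf_{\nu'\in\mathcal D}\big\{\mu(\nu')-c+w\,\mathrm{KL}(\nu,\nu')\big\},\qquad r(\nu)=\sup_{\nu'\in\mathcal D:\ \mu(\nu')<c}\frac{c-\mu(\nu')}{\mathrm{KL}(\nu,\nu')}.$$
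For $j\ge1$, put $s_j(w)=s(\nu_j,w)$ and $r_j=r(\nu_j)\in(0,\infty]$. Set $r_0=0$.

Each level $w$ will give a lower confidence bound on the budget. This bound starts at $-w\log(1/\delta)$ and gains $s_j(w)$ on average per pull of arm $j$. The riskiness $r_j$ is the lowest level at which this gain is nonnegative.

We borrow the word "riskiness" from the related indices of Aumann and Serrano (2008) and Foster and Hart (2009). A similar ratio, with the divergence reversed, governs ruin probabilities in Riou et al. (2022).

**Other notation.** Let
$$D_{\inf}(\nu,y)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal D,\ \mu(\nu')>y\}.$$
Put $d_j=D_{\inf}(\nu_j,\mu_\star)$. The Lai–Robbins constant is $\mathrm I^*(\boldsymbol\nu)=\sum_{j\notin\{0,\star\}}\Delta_j/d_j$. We write $\mathrm{kl}$ for the Bernoulli divergence, and $x^\pm=\max\{\pm x,0\}$.

## 3. Lower Bound

For $\boldsymbol\nu\in\mathcal M$, let $\mathrm C^*(\boldsymbol\nu)$ be the minimum of $\sum_{j\ne\star}\Delta_jn_j$ over nonnegative $(n_j)_{j\neq\star}$ satisfying
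$$n_j\ge 1/d_j\qquad\text{for all }j\notin\{0,\star\},\tag{1}$$
$$a\,n_0+\sum_{j\notin\{0,\star\}}n_j\,s_j(w)^+\ \ge\ \rho w\qquad\text{for all }w\in(0,r_\star].\tag{2}$$

Constraint (2) is void when $\star=0$. Otherwise it suffices to impose it at those values $r_j$, $j\ge1$, that are at most $r_\star$. Indeed, by Lemma 12(c), its left side is constant below the smallest of these values and concave between consecutive ones. Thus $\mathrm C^*$ is the value of a finite linear program.

**Theorem 3 (Instance-dependent lower bound).** *Consider a $\delta_T$-safe, consistent algorithm and $\boldsymbol\nu\in\mathcal M$. Every finite limit point of $(\mathbb E[N_j(T)]/\log T)_{j\ne\star}$ satisfies (1) and (2). Hence*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge \mathrm C^*(\boldsymbol\nu).$$

The proof is in Appendix B. For each level $w<r_\star$, it constructs one alternative instance under which playing arm $\star$ indefinitely is unsafe. It then stops the process just before the budget of that instance turns negative.

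**Corollary 4.** *Let $\star\neq0$ and $r_{\min}=\min_{j\ge1}r_j$. Then*
$$\mathrm I^*(\boldsymbol\nu)+\frac{\rho\Delta_0r_{\min}}{a}\ \le\ \mathrm C^*(\boldsymbol\nu)\ \le\ \mathrm I^*(\boldsymbol\nu)+\frac{\rho\Delta_0r_\star}{a}.$$
*The two sides coincide for Gaussian arms and for Bernoulli arms. In particular, in model $\mathcal G$ with $\mu_\star\le2c$,*
$$\mathrm C^*(\boldsymbol\nu)=\sum_{j\notin\{0,\star\}}\frac2{\Delta_j}+\frac{\rho\,\Delta_0}{2\alpha\mu_0(\alpha\mu_0+\Delta_0)}.$$

For general bounded rewards, the best arm need not be the least risky. It can then pay to oversample an arm that is already known to be suboptimal.

**Theorem 5 (Impossibility result).** *Take $\mathcal D=\mathcal B$, $K=2$ and $\rho=1$. For every $\zeta\ge1$ there are $\alpha$, $\mu_0$ and $\boldsymbol\nu\in\mathcal M$ with $\star=1$ such that, for every $\delta_T$-safe, consistent algorithm,*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\log T}\le\frac{\zeta}{d_2}\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\zeta\,\mathrm C^*(\boldsymbol\nu).$$

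Our last bound adds the dependence on $\delta$ to the worst-case bounds of Wu et al. (2016) and Y. Yang et al. (2022).

**Theorem 6 (Worst-case lower bound).** *Take $\mathcal D=\mathcal G$, $\alpha,\mu_0\le1/2$, $\delta\le1/4$ and $T\ge(K+\log(1/\delta))/(\alpha\mu_0^2)$. There is a universal $c_0>0$ such that every $\delta$-safe algorithm satisfies*
$$\sup_{\boldsymbol\nu}\mathrm{Reg}(T)\ge c_0\Big(\sqrt{KT}+\frac{K+\log(1/\delta)}{\alpha\mu_0}\Big).$$

Theorems 5 and 6 are proved in Appendix C.

## 4. The Ladder Algorithm

Ladder estimates the instance from a short pilot and solves the estimated linear program. It carries out this plan in increasing order of riskiness, with extra pulls of the leading arm. It then commits to the leader or calls a fallback, Relay. Its parameters are
$$\ell=\log T,\quad \varepsilon=\frac1{\log\ell},\quad m=\lceil\sqrt\ell\rceil,\quad M=\lceil\ell^2\rceil,\quad L=\log\frac{4(K+1)}\delta.$$

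We use *scores* $G_{w,v}$ to certify the budget, and *tests* $H_{y,\lambda}$ to certify that a mean is below $y$. Here $y\in(0,1)$, $\lambda\in[0,1)$ and $v\in V$.

| Model | $G_{w,v}(x)$ | $V$ | $H_{y,\lambda}(x)$ |
|---|---|---|---|
| $\mathcal B$ | $w\log\frac{x+v}{w}+w-v-c$ | $[\varepsilon,\infty)$ | $\log\big(1-\lambda\frac{x-y}{1-y}\big)$ |
| $\mathcal G$ | $vx-\frac{v^2}{2w}-c$ | $[0,1]$ | $\lambda(y-x)-\frac{\lambda^2}2$ |

A *guarded pull* of arm $j\ge1$ consists of pulling arm $0$ until the certified budget $B$, defined in (3) below, is at least $c$, and then pulling $j$ once.

> **Algorithm 1: Ladder**
>
> If $\ell<9$ or $3KM/\alpha>\sqrt{KT}$, go directly to Step 5.
>
> 1. **Pilot.** Make $m$ guarded pulls of each arm $j\ge1$. In $\mathcal B$, let $\hat\nu_j$ be the empirical distribution. In $\mathcal G$, let it be the Gaussian whose mean is the empirical mean clipped to $[0,1]$. Compute $\hat\mu_j,\hat\Delta_j,\hat s_j,\hat r_j$ from $\hat{\boldsymbol\nu}$, with $\hat\mu_0=\mu_0$ and $\hat r_0=0$. Choose the *leader* $b\in\arg\max_{0\le j\le K}\hat\mu_j$ and set $y=\max\{\mu_0,\hat\mu_b-\varepsilon\}$.
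> 2. **Plan.** For $j\notin\{0,b\}$, let $H_j$ be the test $H_{y,\lambda}$ with the largest $\hat\nu_j$-mean over $\lambda\in[0,1-\varepsilon]$. Set $\hat d_j=\mathbb E_{\hat\nu_j}H_j-\varepsilon$. If some $\hat d_j\le0$, go to Step 5. Let $\hat n$ solve the linear program with the estimated quantities, with $b$ in place of $\star$ and $L/\ell$ in place of $\rho$. Set $P_j=\lceil\hat n_j\ell\rceil$ for $j\notin\{0,b\}$, and $P_b=M$. If some $P_j>M$, go to Step 5.
> 3. **Climb.** Visit the arms $j\ge1$ in increasing order of $\hat r_j$, making $P_j$ guarded pulls of arm $j$.
> 4. **Test.** Using the rewards of Step 3, check that $\sum H_j(x)\ge\ell$ for each arm $j\notin\{0,b\}$. If $b\ne0$, also check that the average reward of $b$ is at least $y+\sqrt{2\log(4T/\delta)/M}$. If all checks pass, pull $b$ until time $T$. Otherwise go to Step 5.
> 5. **Fallback.** Run Relay with confidence parameter $\delta/2$ for the remaining rounds.

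Ties are broken by a fixed rule.

To define $B$, let $\mathcal W=\{\hat r_j:j\ge1,\ \hat r_j\le\hat r_b\}\cup\{\hat r_b+1\}$. These levels are finite because $\hat\mu_b>c$. For $w\in\mathcal W$, let $G^j_w$ be the score $G_{w,v}$ with the largest $\hat\nu_j$-mean over $v\in V$. Suppose that $n'$ non-default pulls have been made in Step 1. Suppose also that the non-default pulls of Step 3 so far were $j_1,\dots,j_n$, with rewards $x_1,\dots,x_n$. Then
$$B=aN_0-cn'+\max\Big\{-cn,\ \max_{w\in\mathcal W}\Big(\sum_{i\le n}G^{j_i}_w(x_i)-wL\Big)\Big\}.\tag{3}$$
During the pilot, the last term is $0$.

The fallback makes any anytime bandit algorithm $\mathcal A$ safe. Set
$$J=\lfloor\log_2(1/a)\rfloor,\quad \beta_k=a2^{J-k},\quad \Gamma=128\big(2K+\log(2/\delta)\big),\quad D_k=\lceil\Gamma/(a\beta_k)\rceil .$$
Thus $\beta_0\in(1/2,1]$ and $\beta_J=a$.

> **Algorithm 2: Relay, with confidence parameter $\delta$**
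>
> Relay interleaves two streams of pulls, each of which uses only its own rewards.
>
> - **Main stream.** Run $\mathcal A$ on arms $0,\dots,K$, replacing the rewards of arm $0$ by $\mu_0$. After rewards $x_1,\dots,x_n$, the *debt* is
> $$Q_n=c+\frac{\log(2/\delta)}a+\frac{an}2-\sum_{i\le n}(x_i-c).$$
> - **Funding stream.** In epoch $k=0,\dots,J-1$, first pull arm $0$ exactly $D_k$ times. Then give each arm $j=1,\dots,K$ one *trial*: pull it until the sum of $x-c-\beta_k$ over the trial falls below $-1/\beta_k$. The default pulls and the first $D_k$ trial pulls of the epoch earn nothing. Every later pull of the epoch earns *credit* $\beta_k/2$. In epoch $J$, pull arm $0$ forever, with credit $\beta_J/2$ per pull.
>
> In each round, advance the main stream if the total credit is at least the current debt. Otherwise advance the funding stream.

Within Ladder, we take $\mathcal A$ to be anytime MOSS (Degenne and Perchet, 2016), with rewards suitably rescaled. For 1-sub-Gaussian arms with means in $[0,1]$, its regret is $O(\sqrt{KT})$ uniformly and $O(\log T)$ on every fixed instance.

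**Remark 7.** The cheaply chosen, oversampled leader comes from J. Yang et al. (2026), and guarded pulls come from Wu et al. (2016). Solving an estimated lower-bound program and then testing goes back to Graves and Lai (1997). The scores for $\mathcal B$ are betting factors (Waudby-Smith and Ramdas, 2024), and the trials in Relay are one-sided sequential probability ratio tests in the sense of Wald.

## 5. Theoretical Analysis of Ladder

### 5.1 Main Results

**Theorem 8.** *In either model, Ladder is $\delta$-safe for all $T$ and $\delta\in(0,1)$. It is consistent, and for every $\boldsymbol\nu\in\mathcal M$,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\mathrm C^*(\boldsymbol\nu).$$
*Moreover, there is a universal $C$ such that, for all $T$, $\delta$ and $\boldsymbol\nu\in\mathcal D^K$,*
$$\mathrm{Reg}(T)\le C\Big(\sqrt{KT}+\frac{K+\log(1/\delta)}{\alpha\mu_0}\Big).$$

The worst-case bound rests on the following reduction, which holds in the full sub-Gaussian setting of Wu et al. (2016).

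**Theorem 9.** *For all 1-sub-Gaussian arms with means in $[0,1]$, Relay satisfies $\mathbb P(\exists t:Z_t<0)\le\delta$. For a universal $C$ and all $T$,*
$$\mathrm{Reg}(T)\le13\,\mathrm{Reg}_{\mathcal A}(T)+C\,\frac{K+\log(1/\delta)}{\alpha\mu_0}.$$

The proofs are in Appendices D and E.

### 5.2 Technical Challenges and Proof Outline

Constraint (2) concerns only the total numbers of pulls, and it ignores all negative certified margins. Safety, however, must hold in every round. Ordering the arms by riskiness reconciles the two.

While arm $j$ is being pulled, consider the certificate at level $w=r_j$. Every arm with a positive certified margin at this level has already been played. No arm with a negative one has been started, and arm $j$ itself has certified margin zero. The certificate therefore equals, to first order, $\log T$ times the slack in (2).

This argument works until the leader is reached. Its $M$ pulls cost no regret and serve two purposes. They determine its mean precisely, so that about $\ell/d_j$ pulls suffice to rule out arm $j$. They also build enough certified budget to cover all riskier arms.

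For the worst-case bound, the difficulty is to avoid paying $\log(1/\delta)$ once per arm. Relay's trials have constant confidence, and only the pooled reserve $D_k$ depends on $\delta$. The losses from the trials of different arms are independent and have exponential tails, so a reserve proportional to $K+\log(1/\delta)$ covers them. A given arm is dangerous only in epochs whose rate $\beta_k$ is close to its own loss rate. This removes the cost of a union bound over epochs.

## 6. Discussion: Comparisons to Related Problems

**Unconstrained regret and best arm identification.** The constant $\mathrm I^*$ governs regret minimization (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). It also governs the regret of fixed-confidence identification (J. Yang et al., 2026). The excess $\mathrm C^*-\mathrm I^*$ is the cost of holding a certificate throughout the experiment. It vanishes exactly when $\rho=0$ or the default arm is optimal.

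**Conservative UCB.** The gap-dependent bound of Wu et al. (2016) contains the penalty
$$\frac{6L_0}{\alpha\mu_0}\sum_{j=1}^K\frac{\Delta_0}{\max\{\Delta_j,\Delta_0-\Delta_j\}},$$
with one term per arm. By Corollary 4, a single term always suffices asymptotically. Their bound holds with probability $1-\delta$, while ours is in expectation. The two can be compared directly at $\delta=1/T$.

**Example 10.** Take Gaussian arms with $\mu_1=\mu_0+\Delta\le 2c$, where $\Delta>0$ and $\mu_1<1$, and let all other means equal $\mu_0$. With $\delta=1/T$, the penalty above is of order $K\log T/a$. The true penalty is
$$(1+o(1))\,\frac{\Delta\log T}{2a(a+\Delta)},$$
whatever the value of $K$.

## 7. Conclusions and Future Work

We determined the exact asymptotic regret of conservative bandits with Gaussian or bounded rewards. We also determined the Gaussian minimax regret up to a universal constant, in the parameter range of Theorem 6. One algorithm attains both.

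Our exact result assumes a known default mean, a known horizon and a unique best arm, and its lower-order terms decay slowly. An unknown $\mu_0$ is the most interesting extension. The threshold $c$ then varies across alternative instances, and the riskiness order of the arms can vary with it.

## Appendix A. Auxiliary Results

**Lemma 11 (Standard inequalities).**

*(a) For a stopping time $\tau\le T$ and an event $E\in\mathcal F_\tau$,*
$$\sum_{j\ge1}\mathbb E_{\boldsymbol\nu}[N_j(\tau)]\,\mathrm{KL}(\nu_j,\nu_j')\ge\mathrm{kl}\big(\mathbb P_{\boldsymbol\nu}(E),\mathbb P_{\boldsymbol\nu'}(E)\big)\ge\mathbb P_{\boldsymbol\nu}(E)\log\frac1{\mathbb P_{\boldsymbol\nu'}(E)}-\log2 .$$

*(b) Let $W_n$ be a martingale with $W_0=0$ and conditionally $\sigma$-sub-Gaussian increments. For $u,x>0$,*
$$\mathbb P(\exists n:W_n\ge x+un)\le e^{-2ux/\sigma^2}.$$

Part (a) is the transportation inequality (Kaufmann et al., 2016; Garivier et al., 2019). Part (b) is Ville's inequality applied to $\exp(2u(W_n-un)/\sigma^2)$.

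The next lemma is an instance of divergence duality (Ben-Tal and Teboulle, 2007). We include a proof.

**Lemma 12.** *Let $\nu\in\mathcal D$, $w>0$ and $\varepsilon\in(0,1)$.*

*(a) For $v\in V$, we have $\mathbb E_\nu e^{G_{w,v}/w}\le e^{(\mu(\nu)-c)/w}$. Also, $G_{w,v}$ is $(1+w)/\varepsilon$-Lipschitz on the reward space.*

*(b) $s(\nu,w)-\varepsilon\le\max_{v\in V}\mathbb E_\nu G_{w,v}\le s(\nu,w)$.*

*(c) The function $s(\nu,\cdot)$ is concave, continuous, nondecreasing and at least $-c$. It is negative exactly when $w<r(\nu)$, and it vanishes at $r(\nu)$ if this is finite. If $\mu(\nu)>c$, then $r(\nu)\le1/(2(\mu(\nu)-c))$, and $s(\nu,w)>0$ for $w>r(\nu)$.*

*Proof.* Write $\mu=\mu(\nu)$.

(a) In $\mathcal B$, the expectation equals $ze^{1-(v+c)/w}$ with $z=(\mu+v)/w$, and $z\le e^{z-1}$. In $\mathcal G$, it equals $e^{(v\mu-c)/w}$, and $v\mu\le\mu$. The Lipschitz bound follows by differentiation.

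(b) The Donsker–Varadhan inequality and (a) give
$$\mathbb E_\nu G_{w,v}\le w\,\mathrm{KL}(\nu,\nu')+\mu(\nu')-c\qquad\text{for all }\nu'\in\mathcal D.$$
This proves the upper bound. In $\mathcal G$, equality holds for $v=\min\{1,w\mu\}$ and $\mu(\nu')=\mu-v/w$.

In $\mathcal B$, let $h(v)=\mathbb E_\nu[w/(X+v)]$ and $v_0=\min\{v\ge0:h(v)\le1\}$. Either $h(v_0)=1$, or $v_0=0$ and $\nu$ has no atom at $0$. Let $\nu'$ be the measure $w\,\nu(dx)/(x+v_0)$ plus an atom of mass $1-h(v_0)$ at $0$. Then $\mu(\nu')=w-v_0$ and $\mathrm{KL}(\nu,\nu')=\mathbb E_\nu\log((X+v_0)/w)$. Hence
$$s(\nu,w)\le\mathbb E_\nu G_{w,v_0}\le\mathbb E_\nu G_{w,v_0+\varepsilon}+\varepsilon.$$

(c) The function is an infimum of nondecreasing affine functions and takes values in $[-c,\mu-c]$. This gives the first claims. By Definition 2, it is negative exactly when $w<r(\nu)$. Some $\nu'$ with mean below $c$ has finite divergence, so $r(\nu)>0$, and continuity gives the zero at $r(\nu)$.

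Finally, $\mathrm{KL}(\nu,\nu')\ge(\mu-\mu(\nu'))^2/2$ yields $s(\nu,w)\ge\mu-c-1/(2w)$. This bounds $r(\nu)$ when $\mu>c$, and concavity gives strict positivity above $r(\nu)$. ∎

**Lemma 13.** *Let $y\in(0,1)$ and $\nu\in\mathcal D$. If $\mu(\nu)\ge y$, then $\mathbb E_\nu e^{H_{y,\lambda}}\le1$. If $\mu(\nu)<y$, then $D_{\inf}(\nu,y)=\sup_{\lambda\in[0,1)}\mathbb E_\nu H_{y,\lambda}$.*

The identity for $\mathcal B$ is due to Honda and Takemura (2010); see also Garivier et al. (2022). The other claims are direct computations.

## Appendix B. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $(n_j)$ be a finite limit point.

Constraint (1) is classical. Replace $\nu_j$ by any $\nu_j'$ with mean above $\mu_\star$, and let $E=\{N_j(T)<T/2\}$. Consistency gives $\mathbb P_{\boldsymbol\nu}(E)\to1$ and $\mathbb P_{\boldsymbol\nu'}(E)\le T^{-1+o(1)}$. By Lemma 11(a), $n_j\mathrm{KL}(\nu_j,\nu_j')\ge1$ whenever the divergence is finite.

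For (2), let $\star\ne0$. Fix $w<r_\star$ and $0<\xi<-s_\star(w)$. For each $j\ge1$, choose $\nu_j'\in\mathcal D$ whose margin $\theta_j'$ satisfies
$$\theta_j'+w\,\mathrm{KL}(\nu_j,\nu_j')\le s_j(w)+\xi.\tag{4}$$
In particular, $\theta'_\star<0$.

Let $Z'_t$ be the budget computed with these margins. Let $\tau$ be the first $t<T$ with $Z'_{t+1}<0$, or $T$ if there is none. Since $A_{t+1}$ is $\mathcal F_t$-measurable, $\tau$ is a stopping time. Also, $Z'_\tau\ge0$.

Put $E=\{\tau<T\}$. Safety gives $\mathbb P_{\boldsymbol\nu'}(E)\le\delta$. On the other hand,
$$Z'_T\le\theta'_\star N_\star(T)+T-N_\star(T),$$
and $\mathbb E_{\boldsymbol\nu}[T-N_\star(T)]=o(T)$. Therefore $\mathbb P_{\boldsymbol\nu}(E)\to1$.

Multiply the inequality in Lemma 11(a) by $w$, and add $\mathbb E_{\boldsymbol\nu}Z'_\tau\ge0$ to its left side. By (4),
$$a\,\mathbb E[N_0(\tau)]+\sum_{j\ge1}\mathbb E[N_j(\tau)]\,(s_j(w)+\xi)\ge w\Big(\mathbb P_{\boldsymbol\nu}(E)\log\frac1\delta-\log2\Big).$$
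The term $j=\star$ is nonpositive. Every other term in the sum is at most $\mathbb E[N_j(T)](s_j(w)^++\xi)$. Divide by $\log T$, pass to the limit point, and let $\xi\to0$. This proves (2) for $w<r_\star$, and continuity gives it at $w=r_\star$.

All gaps $\Delta_j$ with $j\neq\star$ are positive. So if $\liminf\mathrm{Reg}(T)/\log T$ is finite, it equals $\sum_{j\neq\star}\Delta_jn_j$ for some finite limit point. ∎

**Proof of Corollary 4.** The point $n_0=\rho r_\star/a$, $n_j=1/d_j$ is feasible, which gives the upper bound. At $w=r_{\min}$, constraint (2) reads $an_0\ge\rho r_{\min}$, which gives the lower bound.

Arms with mean below $c$ have infinite riskiness. For a Gaussian arm with mean $\mu\ge c$,
$$r=\sup_{0\le x<c}\frac{2(c-x)}{(\mu-x)^2}.$$
For a Bernoulli arm, data processing reduces the supremum to Bernoulli alternatives, so $r=\sup_{0\le x<c}(c-x)/\mathrm{kl}(\mu,x)$. Both expressions are nonincreasing in $\mu$, so $r_\star=r_{\min}$. If $c<\mu\le2c$, the Gaussian supremum is attained at $x=2c-\mu$ and equals $1/(2(\mu-c))$. ∎

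## Appendix C. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** For small $\eta>0$, choose $\alpha$ and $\mu_0$ so that $c=1/2$ and $a=\eta^2$. Let $\nu_1$ be Bernoulli with mean $1/2+2\eta$, and let $\nu_2$ be the point mass at $x=1/2+\eta$. As $\eta\to0$,
$$\Delta_0\sim2\eta,\qquad d_2=\log\frac{1/2-\eta}{1/2-2\eta}\sim2\eta,\qquad \frac1{4\eta}\ge r_1\ge\frac{2\eta}{\mathrm{kl}(\frac12+2\eta,\frac12-2\eta)}\sim\frac1{16\eta}.$$

If $\nu'$ puts mass $p$ at $x$, then $\mu(\nu')\ge px$ and $\mathrm{KL}(\nu_2,\nu')=\log(1/p)\ge1-p$. It follows that $s_2(w)=\eta$ for all $w\ge1$. Therefore $n_0=1/a$ and $n_2=\max\{1/d_2,r_1/\eta\}$ are feasible. This gives $\mathrm C^*\le3/\eta$ for small $\eta$.

Now consider a finite limit point with $n_2\le\zeta/d_2$. Constraint (2) at $w=r_1$ gives $an_0\ge r_1-\zeta\eta/d_2$. Hence
$$\Delta_0n_0\ge\frac{1-o(1)}{8\eta^2},$$
which exceeds $3\zeta/\eta$ for small $\eta$. ∎

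**Proof of Theorem 6.** Write $N_+=\sum_{j\ge1}N_j$, and let $S$ be the worst-case regret.

*First term.* Let $\eta=\sqrt{K/T}/2$, which is at most $\mu_0$. Give every arm $j\ge1$ the mean $\mu_0-\eta$. If $\mathbb E N_+(T)\ge T/4$, the regret is at least $\eta T/4$.

Otherwise, some arm has $\mathbb EN_j(T)\le T/(4K)$. Raise its mean to $\mu_0+\eta$. The divergence between the two laws of the history is at most $1/8$. By Pinsker's inequality, $\mathbb EN_+(T)\le T/2$ in the new instance, whose regret is thus at least $\eta T/2$. In both cases, $S\ge\sqrt{KT}/8$.

*Second term.* Put
$$\Lambda=\max\Big\{\frac K{16},\ \frac14\log\frac1{4\delta}\Big\},\qquad t=\Big\lfloor\frac{\Lambda}{\alpha\mu_0^2}\Big\rfloor\le T.$$
Let $\mathbb P_0$ refer to the instance in which all non-default means are $0$. Let $\mathbb P_j$ refer to the same instance with $\mu_j$ raised to $2\mu_0$. The divergence per pull of arm $j$ is $2\mu_0^2$ in either direction.

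Let $\tau$ be the last time $s\le t$ with $N_+(s)\le\alpha t$. It is a stopping time, and $N_+(\tau)\le\Lambda/\mu_0^2$. Put $E=\{\tau=t\}$. Under $\mathbb P_0$ we have $Z_t=\mu_0(\alpha t-N_+(t))$, so $\mathbb P_0(E)\ge1-\delta$. We claim that $\mathbb P_j(E)\ge1/2$ for some $j\ge1$.

- If $\Lambda=K/16$, some $j$ has $2\mu_0^2\,\mathbb E_0N_j(\tau)\le1/8$. Lemma 11(a) and Pinsker's inequality give $\mathbb P_j(E)\ge3/4-1/4$.
- Otherwise, Lemma 11(a) gives $\mathrm{kl}(\mathbb P_1(E^c),\mathbb P_0(E^c))\le2\Lambda<\mathrm{kl}(1/2,\delta)$. This forces $\mathbb P_1(E^c)<1/2$.

On $E$, the default arm is pulled at least $t/2$ times. Thus $S\ge\mu_0t/4\ge\Lambda/(4a)-1/8$. Since $S\ge1/8$, we obtain $S\ge\Lambda/(8a)$. Finally, $K+\log(1/\delta)\le52\Lambda$. ∎

## Appendix D. Proof of Theorem 8

Given the pilot, the sequence of non-default arms pulled in Step 3 is fixed, and their rewards are independent.

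**Length of Steps 1–3.** These steps contain $n\le2KM$ non-default pulls. By (3), $B$ is at least $aN_0$ minus $c$ times the number of non-default pulls so far. Hence $N_0\le cn/a+1$. Steps 1–3 therefore last at most $n/\alpha+1\le3KM/\alpha$ rounds. Whenever they are run, this is at most $\sqrt{KT}\le T$.

**Proof of safety.** Condition on the pilot. By Lemma 12(a), for each $w\in\mathcal W$, the process
$$\exp\Big(\frac1w\sum_{i\le n}\big(G_w^{j_i}(x_i)-\theta_{j_i}\big)\Big)$$
is a nonnegative supermartingale. By Ville's inequality, $B\le Z_t$ throughout Steps 1–3, except with probability $(K+1)e^{-L}=\delta/4$. A non-default arm is pulled only when $B\ge c$, and it lowers $Z_t$ by at most $c$.

By the sub-Gaussian tail bound,
$$\mathbb P(\text{Ladder commits and }\mu_b<y)\le\delta/(4T).\tag{5}$$
Here we use that $\mu_b=y$ when $b=0$. If $\mu_b\ge y\ge\mu_0$, committing only increases the budget. Relay keeps its own contribution to the budget nonnegative, except with probability $\delta/2$. The total failure probability is at most $\delta$.

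**Proof of the worst-case bound and consistency.** Suppose that Ladder commits to a suboptimal $b$ with $\mu_b\ge y$. Then $\star\notin\{0,b\}$, and arm $\star$ passed its check although $\mu_\star\geq y$. By Lemma 13 and Markov's inequality, this has probability at most $1/T$. Together with (5), wrong commitments add at most $2$ to the regret.

Steps 1–3 add at most $\min\{3KM/\alpha,\sqrt{KT}\}$. Theorem 9 now gives the worst-case bound. It also gives regret $O(\log^2T)$ on every fixed instance, so Ladder is consistent.

**Proof of asymptotic optimality.** Fix $\boldsymbol\nu\in\mathcal M$. By Theorem 3, only the upper bound remains. Below, $T$ is large, and all $o(\cdot)$ and $O(\cdot)$ terms are deterministic bounds valid on the stated events.

*Part 1: the pilot.* Let $\mathcal E_1$ be the event that each $\hat\nu_j$ is within $\varepsilon^3$ of $\nu_j$ in Wasserstein-1 distance. The Dvoretzky–Kiefer–Wolfowitz inequality in $\mathcal B$, or the Gaussian tail bound in $\mathcal G$, gives
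$$\mathbb P(\mathcal E_1^c)\le2Ke^{-m\varepsilon^6/2}=o(\ell^{-2}).$$

On $\mathcal E_1$ we have $b=\star$ and $y=\mu_\star+o(1)$. Lemma 12(a,b) gives
$$|\hat s_j(w)-s_j(w)|\le\varepsilon+(1+w)\varepsilon^2.\tag{6}$$
If $\star\ne0$, then $s_\star$ changes sign strictly at $r_\star$. Hence $\hat r_b=r_\star+o(1)$.

For each fixed $\lambda<1$, we have $\mathbb E_{\hat\nu_j}H_{y,\lambda}=\mathbb E_{\nu_j}H_{\mu_\star,\lambda}+o(1)$. So $\hat d_j\ge d_j-o(1)$ by Lemma 13. Since $y$ is bounded away from $1$, we also have $\hat d_j=O(1)$, and $H_j$ is $O(1/\varepsilon)$-Lipschitz.

*Part 2: the plan.* Let $n^*$ solve the true program, and fix $\xi>0$. On $\mathcal E_1$, the vector $(n_j^*+\xi)_j$ is feasible for the estimated program.

For (1), this follows from $\hat d_j\ge d_j-o(1)$. For (2), take $w\le\hat r_b$ and put $w'=\min\{w,r_\star\}=w-o(1)$. By (6) and monotonicity, the estimated left side at $w$ is at least $a\xi+\rho w'-o(1)$. This exceeds $wL/\ell$.

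The estimated gaps converge to the true gaps, which are positive. Since $\xi$ was arbitrary,
$$\hat n=O(1),\qquad\sum_{j\ne\star}\Delta_j\hat n_j\le\mathrm C^*(\boldsymbol\nu)+o(1).\tag{7}$$
In particular, $P_j=\Theta(\ell)$ for $j\notin\{0,b\}$, and Step 3 is reached.

*Part 3: the checks.* Let $x_{j,1},x_{j,2},\dots$ be the Step 3 rewards of arm $j$. Let $\mathcal E_2$ be the event that
$$\sum_{i\le n}f(x_{j,i})\ge n\,\mathbb E_{\nu_j}f-\varepsilon^2(n+\ell)$$
for all $j\ge1$, all $n\le P_j$, and every $f$ among the identity, the scores $G^j_w$ and, for $j\neq b$, the test $H_j$.

On $\mathcal E_1$, each $f(x_{j,i})$ is $O(1/\varepsilon)$-sub-Gaussian. By Lemma 11(b), $\mathcal E_2$ fails with conditional probability $O(e^{-\Omega(\varepsilon^6\ell)})$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability $1-o(\ell^{-2})$.

On $\mathcal E$, for $j\notin\{0,b\}$,
$$\sum_{i\le P_j}H_j(x_{j,i})\ge P_j\big(\hat d_j+\varepsilon-O(\varepsilon^2)\big)\ge P_j\hat d_j\ge\ell.$$
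If $b\ne0$, the leader's average is at least $\mu_\star-2\varepsilon^2$. The required value is at most $\mu_\star-\varepsilon+\varepsilon^3+O(\ell^{-1/2})$. So on $\mathcal E$, Ladder commits to $\star$.

*Part 4: pulls of the default arm.* These cost nothing if $\star=0$, so let $\star\ne0$ and work on $\mathcal E$. The pilot uses $O(m)$ default pulls.

By Lemma 12, $\mathbb E_{\nu_j}G_w^j\ge\hat s_j(w)-2\varepsilon$ for $w\in\mathcal W$. Consider a moment in Step 3 at which each arm $j\geq1$ has received $q_j$ of its $P_j$ pulls. Since $q_j=O(\ell)$ for $j\ne b$, definition (3) gives
$$B\ge aN_0+\sum_{j\ge1}q_j\hat s_j(w)-3\varepsilon q_b-wL-o(\ell)\qquad\text{for all }w\in\mathcal W.\tag{8}$$

First take $w=\hat r_b+1$. Then $\hat s_b(w)-3\varepsilon$ tends to $s_\star(r_\star+1)>0$, while every other $\hat s_j(w)$ is at least $-c$. Hence there is a constant $A$ such that $B\ge c$ whenever $q_b\ge A\ell$. No default pulls occur from then on. Since $M>A\ell$, this covers all arms visited after the leader.

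At any earlier moment, $q_b<A\ell$ and the current arm $j$ has $\hat r_j\le\hat r_b$. Take $w=\hat r_j$ and apply Lemma 12(c):

- each earlier arm $i$ has $q_i=P_i$ and $\hat s_i(w)\ge0$;
- the current arm has $\hat s_j(w)=0$;
- each later arm $i$ has $q_i=0$ and $\hat s_i(w)\le0$.

Therefore, by the estimated constraint (2),
$$\sum_{i\ge1}q_i\hat s_i(w)\ge\ell\sum_{i\notin\{0,b\}}\hat n_i\hat s_i(w)^+\ge wL-a\hat n_0\ell.$$
Now (8) gives $B\ge a(N_0-\hat n_0\ell)-o(\ell)$. The default arm is pulled only when $B<c$, so $N_0\le\hat n_0\ell+o(\ell)$.

*Conclusion.* By (7), the regret on $\mathcal E$ is at most $(\mathrm C^*(\boldsymbol\nu)+o(1))\ell$. Outside $\mathcal E$, Steps 1–3 cost $O(\ell^2)$. Relay uses fresh rewards, so its conditional expected regret is $O(\ell)$. As $\mathbb P(\mathcal E^c)=o(\ell^{-2})$, these contribute $o(1)$. Wrong commitments contribute at most $2$. ∎

## Appendix E. Proof of Theorem 9

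Generate the rewards of the main stream and of every trial independently in advance. Let $U_{jk}\le\infty$ be the length of the trial of arm $j$ in epoch $k<J$. Call arm $j$ *weak* in epoch $k$ if $\theta_j<\beta_k/2$. Put
$$z_j=\theta_j^-+a\in(0,1],\qquad Y_j=\max\{\beta_kz_jU_{jk}:\ k<J,\ j\text{ weak in epoch }k\},$$
where an empty maximum is $0$. The variables $Y_1,\dots,Y_K$ are independent.

**Lemma 14.** *For all $x\ge0$, $\mathbb P(Y_j>x)\le4e^{-x/64}$.*

*Proof.* The claim is trivial for $x<64$, so let $x\ge64$. Fix an epoch $k$ in which $j$ is weak, and put $g=\beta_k-\theta_j$. Since $\beta_k\ge a$, we have $g\ge\max\{\beta_k,z_j\}/2$.

Let $n=\lfloor x/(\beta_kz_j)\rfloor$. Then $n\ge x/(2\beta_kz_j)$, and so $gn\ge2/\beta_k$. If $U_{jk}>n$, the centered rewards of the first $n$ pulls sum to at least $gn-1/\beta_k\ge gn/2$. Hence
$$\mathbb P(\beta_kz_jU_{jk}>x)\le e^{-g^2n/8}\le\exp\Big(-\frac x{64}\max\Big\{\frac{\beta_k}{z_j},\frac{z_j}{\beta_k}\Big\}\Big).$$
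Consecutive rates $\beta_k$ differ by a factor of $2$. The sum over $k$ is therefore at most $2\sum_{i\ge0}e^{-2^ix/64}\le4e^{-x/64}$. ∎

Integrating the tail gives $\mathbb EY_j\le256$ and $\mathbb Ee^{Y_j/128}\le5<e^2$. By Markov's inequality, $\sum_jY_j\le\Gamma$ with probability at least $1-\delta/2$.

**Proof of safety.** On that event, every epoch $k<J$ satisfies
$$\sum_{j\text{ weak}}(\theta_j^-+a)\,U_{jk}\le\frac\Gamma{\beta_k}\le aD_k.$$
This has two consequences. The $D_k$ default pulls that open the epoch cover all its negative margins. Also, at most $D_k$ of its trial pulls go to weak arms.

After $n$ trial pulls, the epoch's total margin is therefore at least $(n-D_k)^+\beta_k/2$, which is the credit it has earned. In epoch $J$, each pull has margin $a$ and credit $a/2$. So the funding stream's total margin is always at least its credit.

Let $S_n$ be the total margin of the first $n$ main pulls. By Lemma 11(b), with probability at least $1-\delta/2$, we have $S_n\ge c-Q_n$ for all $n$.

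On both events, consider the credit plus $S_n$. This sum starts at $0$ and does not decrease in funding rounds. It is at least $c$ before each main pull, and that pull lowers it by at most $c$. So it stays nonnegative, and it is a lower bound on $Z_t$.

**Proof of the regret bound.** Let $R$ be the sum of the gaps over the first $T$ pulls of the main stream, so that $\mathbb ER=\mathrm{Reg}_{\mathcal A}(T)$. Let $W_n$ be the sum of its first $n$ centered rewards. Since $\theta_\star\ge a$,
$$Q:=\max_{0\le n\le T}Q_n\le c+\frac{\log(2/\delta)}a+R+\sup_n\Big(-W_n-\frac{an}2\Big).$$
By Lemma 11(b), the supremum has mean at most $1/a$. Hence $\mathbb EQ\le\mathbb ER+(2+\log(2/\delta))/a$.

Let $\kappa$ be the first $k<J$ with $U_{\star k}=\infty$. Set $\kappa=J$ if there is none, or if $\star=0$. The funding stream never passes epoch $\kappa$, and $\kappa$ is independent of $Q$. We claim that
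$$\mathbb E[\theta_\star/\beta_\kappa]\le6.\tag{9}$$

If $\star=0$, the ratio is $1$. Otherwise, let $k_0$ be the first index with $\beta_{k_0}\le\theta_\star/2$, or $J$ if there is none. Then $\theta_\star/\beta_{k_0}\le4$. For $k_0\le k<J$, the trial of arm $\star$ has drift at least $\beta_k$. By Lemma 11(b), it ends with probability at most $e^{-2}$. The expectation in (9) is thus at most $4\sum_{i\ge0}(2e^{-2})^i<6$.

The number of uncredited funding pulls is at most $\sum_{k\le\kappa}2D_k\le8\Gamma/(a\beta_\kappa)$. A funding pull is made only when the credit is below $Q$, so there are at most $2Q/\beta_\kappa+1$ credited ones.

A pull of arm $j$ has gap at most $\theta_\star+\theta_j^-$. Arms with negative margin are weak in every epoch. So over the whole funding stream, the terms $\theta_j^-$ sum to at most
$$\sum_jY_j\sum_{k<J}\frac1{\beta_k}\le\frac1a\sum_jY_j.$$
Combining these bounds with (9) and independence,
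$$\mathrm{Reg}(T)\le\mathbb ER+6\Big(\frac{8\Gamma}a+2\,\mathbb EQ\Big)+1+\frac{256K}a\le13\,\mathrm{Reg}_{\mathcal A}(T)+C\,\frac{K+\log(1/\delta)}a.\qquad∎$$
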